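\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\err}{err}

\title{A Short Convergence Proof for Adaptive State Aggregation\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive state aggregation makes value iteration cheaper by periodically merging states whose current values lie in a common interval of length $\varepsilon$. The main theorem of Chen, Gaebler, Peng, Sun and Ye bounds the limiting $\ell^\infty$ error of this method by $2\varepsilon/(1-\gamma)$, where $\gamma$ is the discount factor. Their argument first bounds the iterates and then controls how far they move. We give a proof that needs neither step. It rests on one identity, which shows that an aggregated update increases the error by at most the step size times a constant, however large the iterate is. The proof holds on every sample path and gives the stronger bound $\varepsilon/(2(1-\gamma))$. A two-state example shows that this bound is attained.
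\end{abstract}

\section{Introduction}

State aggregation replaces a large Markov decision process (MDP) by a smaller one in which groups of states, called mega-states, share a single value. Good groups are hard to choose before the optimal values are known. Chen, Gaebler, Peng, Sun and Ye \cite{chen2021} therefore form them from the current estimate. Their algorithm alternates ordinary value iteration with phases of sampled updates on mega-states of width $\varepsilon$, and their Theorem~1 states that its limiting error is at most $2\varepsilon/(1-\gamma)$.

The difficulty lies in the aggregated phases, since the groups may be wrong. The proof in \cite{chen2021} treats these phases by bounding how far the iterate \emph{moves}. That distance depends on the size of the iterate. The proof thus begins with a boundedness lemma, argued by contradiction with three cases. It continues with an auxiliary condition on the movement, an induction over the ends of the global phases, and separate estimates for the remaining iterations of each kind of phase.

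Our contribution is to bound instead how much the \emph{error grows}. An aggregated update with step size $\alpha\in[0,1]$ increases the error by at most $\alpha D$, where $D$ is the difference between the largest and smallest optimal values. The iterate does not appear in this bound. The boundedness lemma and the movement condition are therefore unnecessary, and a single geometric sum covers all iterations at once.

The shorter proof improves the constant by a factor of four, to its best possible value. It also closes a gap, because the boundedness lemma of \cite{chen2021} does not hold as stated (Section~\ref{sec:example}).

\subsection{Related literature}

For a partition fixed in advance, \cite{tsitsiklis1996} bounds the error by the variation of the optimal value within a mega-state, divided by $1-\gamma$. Further bounds of this kind appear in \cite{vanroy2006,li2025}. Our identity is a one-step form of the comparison with the optimal value that underlies \cite{tsitsiklis1996}. The difference is that we do not need the variation to be small, since it is multiplied by a vanishing step size.

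For partitions that change during the computation, \cite{bertsekas1989} inserts aggregation steps between successive approximation steps, and \cite{forghieri2024} refines a partition progressively. The closest work is \cite{chen2021}, which contains the only earlier proof of the theorem known to us. We keep its plan of balancing contraction in the global phases against errors made in the aggregated phases, and its observation that forming the mega-states costs at most $\varepsilon/2$.

The closing geometric sum is the standard error propagation argument for approximate value iteration \cite[Section~2.3.1]{bertsekas2018}, and it is also used in \cite[Lemma~2]{chen2021}. None of the results cited in this subsection is assumed below.

\section{Preliminaries}

\subsection{Markov decision process}

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Action $a$ in state $s$ has cost $r(s,a)\in\mathbb R$ and transition probability vector $\bm P_{s,a}$. Given a discount factor $\gamma\in[0,1)$, the Bellman operator on $\mathbb R^{\mathcal S}$ is
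\[
(\bm T\bm V)(s)=\min_{a\in\mathcal A}\bigl(r(s,a)+\gamma\bm P_{s,a}^{\top}\bm V\bigr).
\]
Since $|\min f-\min g|\le\max|f-g|$ and each $\bm P_{s,a}$ is a probability vector, $\bm T$ is a $\gamma$-contraction in the $\ell^\infty$ norm. Its unique fixed point is the optimal value function $\bm V^*$. We write
\[
\err(\bm V)=\|\bm V-\bm V^*\|_\infty,
\qquad
D=\max_s V^*(s)-\min_s V^*(s).
\]
The only property of $\bm T$ needed for convergence is
\begin{equation}\label{eq:global}
\err(\bm T\bm V)\le\gamma\,\err(\bm V).
\end{equation}

\subsection{State aggregation}

An aggregation is a partition of $\mathcal S$ into mega-states. We identify a vector of mega-state values with the corresponding vector in $\mathbb R^{\mathcal S}$ that is constant on each mega-state. The latter is written $\tilde{\bm V}(\bm W)$ in \cite{chen2021}.

\section{Algorithm design}

We recall the algorithm of \cite{chen2021} in this notation and then state the convergence results.

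\subsection{Value iteration with state aggregation}

Fix $\varepsilon>0$. Besides $\bm T$, the algorithm applies two operations to its current vector $\bm V$.

\paragraph{Rounding.} Let $b=\min_s V(s)$. Put two states in the same mega-state when their values lie in the same interval $[b+(j-1)\varepsilon,\,b+j\varepsilon)$, $j=1,2,\dots$, and replace each value by the midpoint of its interval.

\paragraph{Aggregated update with step size $\alpha$.} Sample one state uniformly from each mega-state, and let $\hat s$ denote the sample from the mega-state containing $s$. Replace $\bm V$ by $\bm V'$, where
\begin{equation}\label{eq:update}
V'(s)=(1-\alpha)V(s)+\alpha\,(\bm T\bm V)(\hat s).
\end{equation}

The iterations $1,2,\dots$ are partitioned into consecutive, possibly empty intervals $\mathcal B_1,\mathcal A_1,\mathcal B_2,\mathcal A_2,\dots$. The $\mathcal B_i$ are the global phases and the $\mathcal A_i$ are the aggregated phases. Algorithm~\ref{alg} is Algorithm~3 of \cite{chen2021}, except that we allow any initial vector in place of $\bm 0$.\footnote{Two details of the pseudocode in \cite{chen2021} need a convention, and neither affects the proof. First, its list of half-open intervals misses the largest value when the range of $\bm V$ is a multiple of $\varepsilon$. We add an interval; any rule that moves each value by at most $\varepsilon/2$ would do. Second, we take the rounded vector as the input to the first update of a phase. If the first iteration is read as rounding only, give that update step size $0$.}

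\begin{algorithm}[ht]
\caption{Value iteration with adaptive aggregation \cite{chen2021}}
\label{alg}
\begin{algorithmic}[1]
\State Input: $\bm V_0$, $\varepsilon$, nonnegative step sizes $(\alpha_m)_{m\ge1}$, phases $(\mathcal B_i,\mathcal A_i)_{i\ge1}$
\State $\bm V\gets\bm V_0$, $m\gets1$
\For{$t=1,2,\dots$}
  \If{$t$ lies in a global phase}
    \State $\bm V\gets\bm T\bm V$
  \Else
    \State If $t$ is the first iteration of its phase, round $\bm V$, forming new mega-states
    \State Apply an aggregated update to $\bm V$ with step size $\alpha_m$, and set $m\gets m+1$
  \EndIf
  \State $\bm V_t\gets\bm V$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

Let $\sigma_i$ be the sum of the step sizes used during $\mathcal A_i$. All statements below hold for every outcome of the sampling. Their proofs are in the appendix.

\begin{theorem}\label{thm}
If $\sigma_i\to0$ and $\liminf_{i\to\infty}|\mathcal B_i|>0$, then for every $\bm V_0$,
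\[
\limsup_{t\to\infty}\|\bm V_t-\bm V^*\|_\infty\le\frac{\varepsilon}{2(1-\gamma)}.
\]
\end{theorem}

Theorem~1 of \cite{chen2021} assumes $\alpha_m\to0$, $\limsup_i|\mathcal A_i|<\infty$ and $\liminf_i|\mathcal B_i|>0$, and gives the bound $2\varepsilon/(1-\gamma)$. Under those hypotheses, the $\sigma_i$ are sums over disjoint blocks, of bounded length, of a sequence tending to zero. Hence $\sigma_i\to0$, and Theorem~\ref{thm} contains that result in full.

The proof also gives a finite-time bound, for which the step sizes need not vanish.

\begin{proposition}\label{prop:finite}
Suppose that $\mathcal B_i\ne\emptyset$ and $\sigma_i\le\sigma$ for all $i$, where $\sigma\in(0,1]$. If exactly $k$ of the iterations $1,\dots,t$ are global, then
\[
\|\bm V_t-\bm V^*\|_\infty\le\gamma^k\|\bm V_0-\bm V^*\|_\infty+\frac{\varepsilon/2+\sigma D}{1-\gamma}.
\]
\end{proposition}

\section{Example}\label{sec:example}

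One small MDP shows that the constant in Theorem~\ref{thm} cannot be lowered, for any $\gamma$ and $\varepsilon$. Choose $0<\eta<\min\{1,\varepsilon/2\}$. Take a single action and two absorbing states, with costs $r(1)=1-\eta$ and $r(2)=1$. Run Algorithm~\ref{alg} from $\bm V_0=\bm 0$, with $|\mathcal A_i|=|\mathcal B_i|=1$ for all $i$ and any step sizes $\alpha_m\to0$.

\begin{proposition}\label{prop:sharp}
In this example, $V_{2i}(1)-V^*(1)\to\varepsilon/(2(1-\gamma))$ as $i\to\infty$.
\end{proposition}

In particular, $V_{2i}(1)$ tends to $(1-\eta+\varepsilon/2)/(1-\gamma)$, which exceeds $1/(1-\gamma)$. Lemma~1 of \cite{chen2021} asserts that $\|\bm V_t\|_\infty\le1/(1-\gamma)$ for all $t$ when the costs are bounded by $1$. It fails here because rounding to a midpoint can increase the norm.

\section{Discussion}

The convergence theorem follows from three estimates. A global update multiplies the error by at most $\gamma$, rounding adds at most $\varepsilon/2$, and an aggregated update adds at most $\alpha D$. Nothing about the distribution of the samples is used, and $\bm T$ may be replaced by any $\gamma$-contraction in the $\ell^\infty$ norm.

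Like the original analysis, this one shows only that the aggregated updates do little harm. It does not explain the early speedup seen in the experiments of \cite{chen2021}. Finding conditions under which those updates provably help is a natural next question.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm}}

Consider an aggregated update with step size $\alpha\in[0,1]$. Subtracting $V^*(s)$ from \eqref{eq:update} gives the identity
\[
(\bm V'-\bm V^*)(s)
=(1-\alpha)(\bm V-\bm V^*)(s)
+\alpha(\bm T\bm V-\bm V^*)(\hat s)
+\alpha\bigl(V^*(\hat s)-V^*(s)\bigr).
\]
By \eqref{eq:global}, it follows that
\begin{equation}\label{eq:key}
\err(\bm V')\le(1-\alpha)\err(\bm V)+\alpha\gamma\err(\bm V)+\alpha D\le\err(\bm V)+\alpha D.
\end{equation}

Fix $\sigma\in(0,1]$, and choose $I$ such that $\mathcal B_i\ne\emptyset$ and $\sigma_i\le\sigma$ for all $i\ge I$. Let $N=\min\mathcal B_I-1$. Split the iterations after $N$ into \emph{cycles}, starting a new cycle at every global iteration. Each cycle consists of one application of $\bm T$, then at most one rounding, then aggregated updates whose step sizes sum to at most $\sigma$.

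Rounding moves each entry by at most $\varepsilon/2$. So by \eqref{eq:global} and \eqref{eq:key}, if the error is $e$ just before a cycle, it is at most $\gamma e+\varepsilon/2+\sigma D$ at every iteration of that cycle. Applying this $k$ times, we get for every $t$ in the $k$-th cycle
\begin{equation}\label{eq:sum}
\err(\bm V_t)
\le\gamma^k\err(\bm V_N)+\Bigl(\frac\varepsilon2+\sigma D\Bigr)\sum_{j=0}^{k-1}\gamma^j
\le\gamma^k\err(\bm V_N)+\frac{\varepsilon/2+\sigma D}{1-\gamma}.
\end{equation}
There are infinitely many global iterations, so $k\to\infty$ as $t\to\infty$. Hence $\limsup_t\err(\bm V_t)\le(\varepsilon/2+\sigma D)/(1-\gamma)$, and letting $\sigma\to0$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

The hypotheses allow $I=1$, and hence $N=0$, in the derivation of \eqref{eq:sum}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $v=V^*(1)=(1-\eta)/(1-\gamma)$ and $x_i=V_{2i}(1)-v$. Suppose that the two entries of $\bm V_{2i-2}$ are equal, as they are for $i=1$. The global iteration gives
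\[
\bm V_{2i-1}=(v+\gamma x_{i-1},\ v+\gamma x_{i-1}+\eta).
\]
Since $\eta<\varepsilon$, rounding forms a single mega-state with value $v+y_i$, where $y_i=\gamma x_{i-1}+\varepsilon/2$. The two entries of $\bm V_{2i}$ are therefore equal again, and
\[
x_i=(1-\alpha_i)y_i+\alpha_i(\gamma y_i+\xi_i),
\]
where $\xi_i\in\{0,\eta\}$ depends on the sampled state.

By Theorem~\ref{thm} the $x_i$ are bounded, so $x_i=\gamma x_{i-1}+\varepsilon/2+o(1)$. Thus $\liminf_i x_i$ and $\limsup_i x_i$ are finite and both solve $x=\gamma x+\varepsilon/2$. Both therefore equal $\varepsilon/(2(1-\gamma))$. \qed

\end{document}
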